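\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,fullpage,tikz}
\usetikzlibrary{arrows}

\newcommand{\Pone}{\ensuremath{\mathcal{P}_1}}
\newcommand{\Ptwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\DF}{\mathsf{DirFixSync}}
\newcommand{\FS}{\mathsf{FixSync}}
\newcommand{\DB}{\mathsf{DirBndSync}}
\newcommand{\BS}{\mathsf{BndSync}}
\newcommand{\DFA}{\mathsf{DirFixWMP}}
\newcommand{\MI}{\mathsf{MeanInf}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Restart}{\mathsf{Restart}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}

\title{Bounded Synchronous Window Mean-Payoff Games\\ Are Undecidable in Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
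\maketitle

\begin{abstract}
Window objectives add timing guarantees to mean-payoff games: every loss has to be made up within a limited number of steps. In the multi-dimension games of Chatterjee, Doyen, Randour and Raskin, each dimension may recover at a different moment. These authors asked about the \emph{synchronous} variant, in which all dimensions must recover at the same moment. We determine its complexity for two-player turn-based games. We show that the existence of a bounded synchronous window is undecidable in dimension two, with weights in $\{-1,0,1\}$, even for games in which the asynchronous objective is won with a window of constant size. Since the one-dimension problem is decidable, the dimension is optimal. For a given window size and any dimension $k\geq 2$, we show that $(i)$~the problem is 2EXPTIME-complete when weights and window size are in binary, and doubly exponential memory may be needed, and $(ii)$~it is EXPTIME-complete for polynomial windows, already with weights in $\{-1,0,1\}$. All results hold for the direct and for the prefix-independent objectives.
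\end{abstract}

\section{Introduction}

\head{Mean-payoff and window objectives.}
Two players move a token along the edges of a finite graph labeled by vectors of $k$ integers. Each dimension records the production and consumption of one resource. The mean-payoff objective asks player~1 to keep the long-run average non-negative in all dimensions. It puts no limit on how long a shortage may last. Chatterjee, Doyen, Randour and Raskin~\cite{CDRR15} introduced \emph{window objectives} to provide such a limit. A window opens at every position of the play, and it closes when the sum of the weights seen since that position is non-negative. Windows must close within $\ell$ steps.

\head{Synchronous windows.}
With several resources, this definition can be read in two ways. In~\cite{CDRR15}, each dimension has its own windows. A controller may then repay one resource by borrowing a second one, repay the second by borrowing the first, and never be free of both debts. A \emph{synchronous} window closes only when the sum is non-negative in all dimensions at once. It guarantees that the system soon reaches a point where it is at least as well off as before in every respect.

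The synchronous variant is the first direction for future work in~\cite{CDRR15}, where the obstacle is also identified. The algorithms of that paper rest on an \emph{inductive property}: when a window closes, so do all those opened after it. It is therefore enough to follow one window per dimension. This property fails for synchronous windows.

\head{Decision problems.}
In the \emph{fixed window problem}, the size $\ell$ is given and we ask whether player~1 can win. In the \emph{bounded window problem}, we ask whether he can ensure that some finite size suffices. Each problem has a \emph{direct} version, which constrains all windows, and a \emph{prefix-independent} version, which allows finitely many exceptions. In dimension one, synchronous and asynchronous windows are the same, and both problems are decidable~\cite{CDRR15}.

\begin{table}[tb]
\centering\small
\renewcommand{\arraystretch}{1.25}
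\begin{tabular}{|l||c|c|}
\cline{2-3}
\multicolumn{1}{c|}{} & ~asynchronous~\cite{CDRR15}~ & synchronous\\
\hline
~fixed polynomial window, $k=2$, weights in $\{-1,0,1\}$~ & in P & \textbf{EXPTIME-c.} (Thm.~\ref{thm:fixed})\\
\hline
~fixed arbitrary window, $k\geq2$, binary weights & EXPTIME-c. & \textbf{2EXPTIME-c.} (Thm.~\ref{thm:fixed})\\
~memory of player 1 for this problem & exponential & \textbf{doubly exponential} (Thm.~\ref{thm:fixed})\\
\hline
~bounded window & ~NPR-hard (arbitrary $k$)~ & ~\textbf{undecidable for $k\geq 2$} (Thm.~\ref{thm:bounded})~\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Window games in dimension $k$. Bold entries are proved here (c.\ means complete, NPR means non-primitive recursive).}
\label{tab}
\end{table}

\head{Our contributions.}
We classify both problems in every dimension $k\geq 2$ (Table~\ref{tab}).
\begin{enumerate}
\item \emph{Bounded windows.} Our main result is that the bounded synchronous window problem is undecidable, and in fact $\Sigma^0_1$-complete. Two dimensions and weights in $\{-1,0,1\}$ suffice. Moreover, in all games produced by the reduction, player~1 wins the asynchronous objective with one and the same window size. Synchronization alone thus causes the undecidability.
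\item \emph{Fixed windows.} The fixed synchronous window problem is 2EXPTIME-complete for binary weights and window size. For polynomial windows it is EXPTIME-complete, already in dimension two with weights in $\{-1,0,1\}$, where the asynchronous problem is in P. By the time hierarchy theorem, in neither setting can the synchronous problem be reduced to the asynchronous one in polynomial time.
\item \emph{Memory requirements.} Whenever player~1 wins a bounded objective, he wins with finite memory. For window size $\ell$ he may need $2^{\Omega(\ell)}$ memory states, on a two-dimension game with a constant number of states and weights of size $\mathcal{O}(\ell)$.
\end{enumerate}

\head{Main ideas.}
Two dimensions seem too few for undecidability. Larger weights are always better for player~1, so a test for equality normally uses a pair of opposite dimensions for each counter, as in the five-dimension reduction for total-payoff games in~\cite{CDRR15}.

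We store the counters in the \emph{shape} of the trajectory instead. View the running sum as a point in the plane. For any $j$, synchronous windows allow player~2 to check that the current point maximizes the linear form $jx+y$ among the points visited so far. Two dimensions thus give access to arbitrarily many supporting lines of the convex hull of the trajectory. The distances to these lines are our registers. Player~1 reads and writes each of them by going out along a ray and coming back. The directions of the rays come from tangents and chords of a parabola, so that a ray meets only the lines it is meant for. If player~1 cheats, the hull grows. Bounded windows prevent this from happening forever.

\head{Related work.}
Window objectives have been studied in combination with other objectives~\cite{BHRa16}, for parity conditions~\cite{BHRb16}, under partial observation~\cite{HPR18}, in Markov decision processes~\cite{BDOR20,GG26} and in stochastic games~\cite{DGG23}. The window-stability objectives of~\cite{BFKN16} constrain windows of one exact length. We are not aware of earlier results on the synchronous variant proposed in~\cite{CDRR15}. Bounded window games are undecidable under partial observation~\cite{HPR18}, whereas our games have perfect information. Boolean combinations of mean-payoff objectives are undecidable~\cite{Vel15}, by a reduction that uses ten dimensions. On the positive side, multi-dimension mean-payoff games are decidable~\cite{VCD15}, and energy games of fixed dimension can be solved in pseudo-polynomial time~\cite{JLS15}.

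Several ingredients of our proofs have precedents. Letting player~2 punish a cheat by delaying the play and then restarting it comes from~\cite{CDRR15}. The argument that one-sided errors must stop in a bounded run is standard for reset nets and lossy counter machines~\cite{DFS98,May03}. Copying a tape through events at a fixed distance in time is familiar from real-time logics~\cite{AH93}. Lemma~\ref{lem:uniform} adapts an argument used for finitary objectives~\cite{CHH09,CF13}.

\section{Preliminaries}

\head{Game structures.}
A \emph{game} $G=(S_1,S_2,E,k,w)$ is a finite directed graph whose states are divided between the players $\Pone$ and $\Ptwo$, with a weight function $w\colon E\to\ZZ^k$ and a designated initial state. Every state has an outgoing edge. Parallel edges are allowed, and Lemma~\ref{lem:unit} removes them. We write $W\geq 1$ for a bound on the absolute values of the weights. Weights are encoded in binary unless stated otherwise.

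A \emph{play} is an infinite path $e_1e_2\ldots$ from the initial state. Its \emph{trajectory} is the sequence of points $p_n=w(e_1)+\dots+w(e_n)$, $n\geq0$. Vectors are compared componentwise, and $p$ \emph{dominates} $q$ if $p\geq q$. We write $\one=(1,\dots,1)$.

\head{Strategies.}
A strategy of $\mathcal{P}_i$ maps each finite prefix of a play that ends in $S_i$ to an outgoing edge. Its \emph{outcomes} are the plays that follow it. It has \emph{finite memory} if it is computed by a Moore machine that reads the edges of the play.

\head{Objectives.}
An objective is a set of plays. $\Pone$ \emph{wins} it if he has a strategy whose outcomes all belong to it. The objectives in this paper are Borel, hence determined~\cite{Mar75}. The mean-payoff objective $\MI(v)$ consists of the plays with $\liminf_n p_n/n\geq v$ in every dimension.

\head{Counter machines.}
A \emph{counter machine} has finitely many control states, and transitions labeled by $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{zero}_i$. Counters range over $\mathbb{N}$. A transition $\mathsf{dec}_i$ requires counter $i$ to be positive, and $\mathsf{zero}_i$ requires it to be zero. Deciding whether a deterministic two-counter machine halts from zero counters is $\Sigma^0_1$-complete~\cite{Min67}.

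\section{Synchronous Window Objectives}

Sec.~\ref{sec:def} defines the objectives and compares them with known ones. Sec.~\ref{sec:fixed} treats fixed windows and Sec.~\ref{sec:bounded} treats bounded windows. The undecidability proof does not use Sec.~\ref{sec:fixed}.

\subsection{Definition and comparison}\label{sec:def}

\head{Objectives and decision problems.}
We use threshold zero, since any rational threshold can be absorbed in the weights. The window at position $i$ \emph{closes within $\ell$ steps} if $p_j\geq p_i$ for some $j$ with $i<j\leq i+\ell$. Otherwise it is \emph{$\ell$-open}. We define four objectives.
\begin{itemize}
\item $\DF(\ell)$ contains the plays with no $\ell$-open window.
\item $\FS(\ell)$ contains the plays with finitely many $\ell$-open windows.
\item $\DB=\bigcup_{\ell\geq1}\DF(\ell)$.
\item $\BS=\bigcup_{\ell\geq1}\FS(\ell)$.
\end{itemize}
The first is included in the second and the third, which are both included in the fourth. The associated decision problems ask whether $\Pone$ wins. The asynchronous objectives of~\cite{CDRR15} are obtained by letting $j$ depend on the dimension. We write $\DFA(\ell)$ for the asynchronous counterpart of $\DF(\ell)$.

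\head{Illustration.}
Consider the trajectory that starts in $(0,0)$ and then alternates between $(1,-1)$ and $(-1,1)$. It satisfies $\DFA(2)$, but its first synchronous window never closes. The trajectory $(0,0),(1,-1),(0,0),\ldots$ shows the loss of the inductive property: after two steps, the first window is closed and the second is still open.

\head{Relation with classical objectives.}
Synchronous windows approximate mean-payoff in the same way as one-dimension windows do.

\begin{lemma}\label{lem:compare}
The following assertions hold in every game.
\begin{enumerate}
\item[(a)] If no window at a position $\geq i$ is $\ell$-open, then $p_n\geq p_m-\ell W\one$ whenever $i\leq m\leq n$. In particular, $\BS\subseteq\MI(0)$.
\item[(b)] If $\Pone$ wins $\MI(\varepsilon\one)$ for some $\varepsilon>0$, then he wins $\DF(\ell)$ for some $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Starting from $m$, repeatedly move to the position where the current window closes. Each move advances by at most $\ell$, so we meet a position $j\in[n,n+\ell)$. Then $p_m\leq p_j\leq p_n+\ell W\one$.

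(b) If $\Pone$ wins $\MI(v)$ and $\alpha>0$, then he wins $\MI(v-\alpha\one)$ with finite memory~\cite{VCD15}. Fix such a strategy for $\MI(\frac{\varepsilon}{2}\one)$, and let $\nu$ be the size of its product with the game. Every reachable cycle of the product has mean weight at least $\varepsilon/2$ in each dimension. A path of length $\ell\geq\nu$ decomposes into cycles and at most $\nu$ other edges. Its weight is thus at least $(\ell-\nu)\varepsilon/2-\nu W$ in each dimension, which is non-negative for large $\ell$.
\end{proof}

\head{Unit weights.}
Subdividing an edge creates new windows and new ways to close old ones. Neither matters if losses come before gains. Let $G^{\mathrm{u}}$ be obtained from $G$ by replacing each edge by a path of $2W$ edges with weights in $\{-1,0,1\}^k$. The first $W$ edges realize the negative components of the weight, all starting on the first edge. The last $W$ edges realize the positive components. Plays and strategies of $G$ and $G^{\mathrm{u}}$ correspond one to one.

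\begin{lemma}\label{lem:unit}
A play of $G$ satisfies $\DF(\ell)$, $\FS(\ell)$ or $\DFA(\ell)$ if and only if the corresponding play of $G^{\mathrm{u}}$ satisfies the same objective for size $2W\ell$. The bounded objectives are therefore preserved as well.
\end{lemma}

\begin{proof}
On the path from $p_j$ to $p_{j+1}$, the points of the first half are dominated by $p_j$ and those of the second half by $p_{j+1}$. So if the window at $j$ closes within $\ell$ steps in $G$, then the windows at positions $2Wj,\dots,2W(j+1)-1$ close within $2W\ell$ steps in $G^{\mathrm{u}}$.

Conversely, let $q\geq p_i$ be a point reached after at least one step on the path from $p_j$ to $p_{j+1}$, where $i\leq j<i+\ell$. If $q\leq p_{j+1}$, the window at $i$ closes by position $j+1$ in $G$. Otherwise the edge has a negative component and $q$ lies in the first half, so $q\leq p_j$ and $q\neq p_j$. Then $j\neq i$, and the window at $i$ closes by position $j$. For $\DFA$, apply the same argument to each dimension.
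\end{proof}

\subsection{Fixed windows}\label{sec:fixed}

\head{Fixed window: algorithm.}
Without the inductive property, we simply remember the whole window. The lower bounds below show that this gives the right complexity class.

\begin{lemma}\label{lem:algo}
The winner for $\DF(\ell)$ and for $\FS(\ell)$ can be computed in time polynomial in the size of $G$ and in $(|E|+1)^\ell$. The winner has a strategy with at most $(|E|+1)^\ell$ memory states.
\end{lemma}

\begin{proof}
Expand the game so that each state records the last $\ell$ edges, or all edges if fewer have been played. Call a state bad if it records $\ell$ edges and no non-empty prefix of them has non-negative weight in all dimensions. Then $\DF(\ell)$ asks to avoid bad states, and $\FS(\ell)$ asks to visit them finitely often. Safety and co-B\"uchi games are solvable in polynomial time and admit memoryless winning strategies.
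\end{proof}

\head{Fixed window: lower bounds.}
We use only points of the form $(z,-z)$, and identify such a point with $z\in\ZZ$. Two distinct points of this form are incomparable. A window thus closes exactly when its starting point is visited again. We turn this into a memory that returns each symbol $N$ rounds after it was written.

Let $N\geq2$, $\Sigma=\{0,\dots,m-1\}$ with $m\geq2$, and $h=m+1$. For $a\in\Sigma$, define a permutation $u_a$ of $\{0,\dots,m\}$ by $u_a(0)=0$ and $u_a(i)=1+((a+i)\bmod m)$ for $i\geq1$. These permutations are pairwise distinct.

A play is divided into \emph{rounds} of $2h$ steps. Round $t\geq0$ is described by a \emph{letter} $(r_t,w_t,b_t)\in\Sigma\times\Sigma\times\{0,1\}$, which consists of a symbol read, a symbol written and a flag. The round takes place in \emph{cell} $n_t$, where $n_0=0$ and $n_{t+1}=n_t+1-Nb_t$. At times $2ht,\dots,2ht+2h-1$, the trajectory visits
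\[
hn_t+u_{r_t}(0),\ \dots,\ hn_t+u_{r_t}(m),\quad hn_t+u_{w_t}(0),\ \dots,\ hn_t+u_{w_t}(m).
\]
It then moves to $hn_{t+1}$. The $2h$ weights of a round depend only on its letter, and are at most $hN$ in absolute value. We set $\ell=h(2N-1)$.

\begin{lemma}\label{lem:delay}
No window opened in round $t$ is $\ell$-open if and only if exactly one of $b_t,\dots,b_{t+N-1}$ equals $1$ and $r_{t+N}=w_t$.
\end{lemma}

\begin{proof}
Each point of the first half of the round is revisited in the second half, within $2h\leq\ell$ steps. Consider the point $hn_t+u_{w_t}(i)$ of the second half. It must be revisited by time $2ht+h+i+\ell=2h(t+N)+i$. Since $n_{t'}\equiv t' \pmod N$ for all $t'$, this can only happen in round $t+N$. It happens if and only if $n_{t+N}=n_t$ and $u_{w_t}(i)\in\{u_{r_{t+N}}(0),\dots,u_{r_{t+N}}(i)\}$. The first condition is the stated condition on flags. By induction on $i$, the second holds for all $i$ if and only if $u_{r_{t+N}}=u_{w_t}$.
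\end{proof}

\begin{lemma}\label{lem:hard}
In dimension two, the problems for $\DF(\ell)$ and $\FS(\ell)$ are 2EXPTIME-hard. They are EXPTIME-hard for polynomial $\ell$ and weights in $\{-1,0,1\}$.
\end{lemma}

\begin{proof}
Alternating exponential space equals 2EXPTIME, and alternating polynomial space equals EXPTIME~\cite{CKS81}. Fix a one-tape alternating machine with binary branching for a complete problem of either class. We may assume that on input $\zeta$ all its computations halt and use at most $N$ cells, where $N>|\zeta|+1$ is exponential, respectively polynomial, in $|\zeta|$. Configurations are words of length $N$ over a fixed alphabet $\Sigma$. Call a configuration \emph{good} if the machine accepts from it.

In each round, $\Pone$ chooses the letter. The flags cut the play into \emph{sweeps}, each ending with a round whose flag is $1$. On the last edge of a sweep, $\Ptwo$ chooses a \emph{command} in $\{\mathsf{init},0,1\}$ for the next sweep. This choice does not affect the weight. The states of the game include a deterministic automaton that checks every sweep after the first as follows.
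\begin{itemize}
\item Under $\mathsf{init}$, the written word must be the initial configuration on $\zeta$, padded with blanks.
\item Under $\beta\in\{0,1\}$, the word read must be a configuration. If it is universal, the written word must be its successor number $\beta$. If it is existential, the written word must be one of its successors. If it is accepting, the written word must be equal to it. If it is rejecting, the check fails.
\end{itemize}
These conditions are regular and do not involve $N$, and the automaton has size polynomial in $|\zeta|$. A failed check leads to a sink with a self-loop of weight $(-1,-1)$.

Suppose that $\zeta$ is accepted. Then $\Pone$ makes every sweep $N$ rounds long. He writes the initial configuration in the first sweep, always reads what he wrote in the previous sweep, and writes only good configurations. The sink is avoided, and by Lemma~\ref{lem:delay} he wins $\DF(\ell)$.

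Suppose that $\zeta$ is rejected. Call a sweep \emph{faulty} if its length is not $N$ or if it does not read the word written by the previous sweep. $\Ptwo$ commands $\mathsf{init}$ after the first sweep and after every faulty sweep. After any other sweep, the last written word is a configuration that is not good, and he gives a command that preserves this. Assume that an outcome satisfies $\FS(\ell)$. Then it avoids the sink. By Lemma~\ref{lem:delay}, it has infinitely many sweeps, and only finitely many are faulty. After the last $\mathsf{init}$, the written words form an infinite computation from the initial configuration. This is impossible.

The construction takes polynomial time when $N$ is written in binary. When $N$ is polynomial, so are $W$ and $\ell$, and Lemma~\ref{lem:unit} gives unit weights.
\end{proof}

\begin{lemma}\label{lem:memory}
There is a constant $c$ such that for every $N\geq2$, some two-dimension game with at most $c$ states and $W\leq 3N$ has the following property. $\Pone$ wins $\DF(6N-3)$, and each of his winning strategies for $\FS(6N-3)$ needs at least $2^N/c$ memory states.
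\end{lemma}

\begin{proof}
Take $\Sigma=\{0,1\}$, so that $\ell=6N-3$. Let $\Ptwo$ choose $w_{t+1}$ on the last edge of round $t$, let $w_0=0$, and let $\Pone$ choose $r_t$ and $b_t$. By Lemma~\ref{lem:delay}, $\Pone$ wins by raising the flag every $N$ rounds and playing $r_{t+N}=w_t$.

Consider a finite-memory winning strategy for $\FS(\ell)$, and a reachable bottom strongly connected component of its product with the game. No path in the component contains an $\ell$-open window, since $\Ptwo$ could otherwise repeat this path infinitely often. Inside the component, let $\Ptwo$ dictate any word of $\{0,1\}^N$ over $N$ rounds. By Lemma~\ref{lem:delay}, every continuation reads this word in the next $N$ rounds. Distinct words therefore lead to distinct vertices of the product.
\end{proof}

\head{Fixed window: summary.}
Lemmas~\ref{lem:algo}, \ref{lem:hard} and~\ref{lem:memory} give the following theorem. Lower bounds pass from dimension two to higher dimensions by padding with zeros.

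\begin{theorem}\label{thm:fixed}
In two-player games of any dimension $k\geq2$, fixed or part of the input, the following hold for the direct and the prefix-independent fixed synchronous window problems.
\begin{enumerate}
\item[(a)] With weights and window size in binary, they are 2EXPTIME-complete. Doubly exponential memory is sufficient for both players, and is necessary for $\Pone$ in general.
\item[(b)] With polynomial window size, they are EXPTIME-complete, even for weights in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

\subsection{Bounded windows}\label{sec:bounded}

\head{Bounded window: upper bound.}
In the definition of the bounded objectives, the window size may depend on the play. We first show that it can be chosen in advance.

\begin{lemma}\label{lem:uniform}
If $\Pone$ wins $\BS$, then he wins $\FS(\ell)$ for some $\ell$. If he wins $\DB$, then he wins $\DF(\ell)$ for some $\ell$.
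\end{lemma}

\begin{proof}
The sets of states from which $\Pone$ wins $\FS(\ell)$ increase with $\ell$, so they are all equal to some set $U$ for $\ell\geq\ell^*$. From a state outside $U$ and for each $\ell\geq\ell^*$, $\Ptwo$ has a strategy that defeats $\FS(\ell)$. Its outcomes contain an $\ell$-open window, and they avoid $U$ by prefix-independence. He plays this strategy until such a window has appeared, and then starts afresh with $\ell+1$. This defeats $\BS$.

For the direct objective, call a prefix \emph{safe} if for some $\ell$, $\Pone$ can continue it so that all resulting plays satisfy $\DF(\ell)$. Let $\rho$ be unsafe and let $\ell\geq1$. We claim that from $\rho$, $\Ptwo$ can force an $\ell$-open window while all prefixes remain unsafe.

If not, $\Pone$ has a strategy from $\rho$ under which no $\ell$-open window appears before the first safe prefix. Let $\rho'$ be such a first safe prefix. Its closed windows have closed within $\ell$ steps, and its open windows started within the last $\ell$ steps. So for $\ell'\geq\ell$, whether $\Pone$ can continue $\rho'$ into $\DF(\ell')$ depends only on the last $\ell$ edges of $\rho'$. There are finitely many cases, so one $\ell'$ serves for all $\rho'$. Then $\rho$ is safe, a contradiction.

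If the empty prefix is unsafe, $\Ptwo$ applies the claim for $\ell=1,2,\ldots$ in turn and defeats $\DB$.
\end{proof}

\head{Bounded window: the source problem.}
Our game cannot force the simulation to be correct from the start. We therefore need a machine whose behavior is controlled from every configuration.

\begin{lemma}\label{lem:machine}
From a deterministic two-counter machine $\mathcal{M}$ one can compute a three-counter machine $\mathcal{N}$, with initial state $q_0$ and an outgoing transition in every state, such that the following hold.
\begin{enumerate}
\item[(a)] If $\mathcal{M}$ halts, then $\mathcal{N}$ has an infinite run with bounded counters from $(q_0,0,0,0)$.
\item[(b)] If $\mathcal{N}$ has an infinite run with bounded counters from some configuration, then $\mathcal{M}$ halts.
\end{enumerate}
\end{lemma}

\begin{proof}
The machine $\mathcal{N}$ runs $\mathcal{M}$ and performs $\mathsf{inc}_3$ after each instruction. When $\mathcal{M}$ halts, $\mathcal{N}$ goes through three cleaning states and returns to $q_0$. The $i$-th cleaning state has a loop $\mathsf{dec}_i$ and an exit $\mathsf{zero}_i$. Assertion (a) is clear.

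An infinite bounded run cannot stay forever in the copy of $\mathcal{M}$, because of the third counter. It cannot stay forever in a cleaning state either. So it eventually goes through the whole cleaning phase and arrives in $(q_0,0,0,0)$. From there it must leave the copy of $\mathcal{M}$ again, which means that $\mathcal{M}$ halts.
\end{proof}

\head{Bounded window: forms and rays.}
We write points of $\ZZ^2$ as $(x,y)$, and use the linear forms
\[
f_0(x,y)=x,\qquad f_j(x,y)=jx+y\quad(1\leq j\leq6).
\]
They are monotone: $p\geq q$ implies $f_j(p)\geq f_j(q)$. The form $f_j$ vanishes on the vector $z_j$, where $z_0=(0,1)$ and $z_j=(1,-j)$ for $j\geq1$. For $j,a,b\in\{1,\dots,6\}$ with $|a-b|\leq1$, let
\[
\gamma_j=j^2-14j+74,\qquad d_{a,b}=(a+b-14,\ 74-ab).
\]
Thus $26\leq\gamma_j\leq61$, and a direct computation gives $f_j(d_{a,b})=\gamma_j-(j-a)(j-b)$. The product $(j-a)(j-b)$ is zero for $j\in\{a,b\}$ and lies between $1$ and $25$ otherwise. Writing $d=d_{a,b}$, we obtain
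\begin{gather}
f_a(d)=\gamma_a,\qquad f_b(d)=\gamma_b,\qquad 0<f_j(d)\leq\gamma_j-1\quad\text{for } j\in\{1,\dots,6\}\setminus\{a,b\},\label{eq:ray}\\
-12\leq x(d)<0,\qquad 0<y(d)\leq73.\label{eq:size}
\end{gather}

To see what this achieves, take a point $H$ and six \emph{walls}, the lines $f_j=f_j(H)+\gamma_j\tau_j$. The numbers $\tau_1,\dots,\tau_6$ are our registers. The ray from $H$ in direction $d_{a,b}$ meets wall $a$ after $\tau_a$ steps and wall $b$ after $\tau_b$ steps. If the registers are large and close to each other, it meets the other walls only later. Counter $i$ of $\mathcal{N}$ will be represented by $(\tau_{2i}-\tau_{2i-1})/2$.

Walls can only be pushed outwards. To decrease the registers, we move $H$ instead. Let $\Gamma=\gamma_1\gamma_2\cdots\gamma_6$ and $s_j=(j+1)\Gamma/\gamma_j$, a positive integer. Then
\begin{equation}\label{eq:shift}
f_j(\Gamma\one)=\gamma_js_j\qquad(1\leq j\leq6).
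\end{equation}

\head{Bounded window: the game.}
The game $G_{\mathcal{N}}$ is built from the three gadgets of Fig.~\ref{fig}. Edges whose weight is not mentioned have weight zero.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[->,>=stealth',auto,font=\small,
 a/.style={draw,circle,minimum size=6mm},b/.style={draw,rectangle,minimum size=6mm}]
\node at (-2.7,0) {$\Probe(a,b,n)$};
\node[a] (A) at (0,0) {};
\node[b] (B) at (2,0) {};
\node[a] (C) at (4.6,0) {};
\node[b] (D) at (6.6,0) {};
\node (Ta) at (2,-1.1) {$\Test(a)$};
\node (T0) at (6.6,-1.1) {$\Test(0)$};
\draw (-1,0) -- (A);
\draw (D) -- (7.8,0);
\path (A) edge[loop above] node {$d_{a,b}$} (A) (A) edge (B)
 (B) edge node {$n\cdot d_{a,b}$} (C) (C) edge[loop above] node {$-d_{a,b}$} (C)
 (C) edge (D) (B) edge (Ta) (D) edge (T0);
\node at (-2.7,-3) {$\Test(j)$};
\node[a] (E) at (0,-3) {};
\node[b] (F) at (2,-3) {};
\node[a] (G) at (4.6,-3) {};
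\node[a] (H) at (6.6,-3) {};
\node (Q) at (8.1,-3) {$q_0$};
\node at (5.6,-3.7) {$\Restart$};
\draw (-1,-3) -- (E);
\path (E) edge[bend left=40] node {$z_j$} (F) (E) edge[bend right=40] node[swap] {$-z_j$} (F)
 (F) edge (E) (F) edge (G) (G) edge[loop above] node {$(-1,16)$} (G)
 (G) edge (H) (H) edge[loop above] node {$(16,-1)$} (H) (H) edge (Q);
\end{tikzpicture}
\caption{The gadgets. Circles belong to $\Pone$ and squares to $\Ptwo$.}
\label{fig}
\end{figure}

\begin{itemize}
\item In $\Probe(a,b,n)$, where $n\geq0$, $\Pone$ takes a loop of weight $d_{a,b}$ as often as he likes. The play then reaches a \emph{check of $f_a$}, where $\Ptwo$ either branches to $\Test(a)$ or continues along an edge of weight $n\cdot d_{a,b}$. Next, $\Pone$ takes a loop of weight $-d_{a,b}$ as often as he likes. The play then reaches a \emph{check of $f_0$}, where $\Ptwo$ either branches to $\Test(0)$ or leaves the gadget.
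\item In $\Test(j)$, $\Pone$ repeatedly chooses between the weights $z_j$ and $-z_j$. After each choice, $\Ptwo$ either stays in the gadget or goes to $\Restart$.
\item In $\Restart$, $\Pone$ takes a loop of weight $(-1,16)$ and then a loop of weight $(16,-1)$, each as often as he likes. The play then goes to $q_0$.
\end{itemize}

The control states of $\mathcal{N}$ are states of $\Pone$, and $q_0$ is initial. To each transition of $\mathcal{N}$ we associate a vector $\Delta\in\{-1,0,1\}^6$. For $\mathsf{inc}_i$ we set $\Delta_{2i}=1$ and $\Delta_{2i-1}=-1$, for $\mathsf{dec}_i$ we reverse these signs, and all other entries are zero. For $\mathsf{zero}_i$ we set $\Delta=0$. A transition from $q$ to $q'$ becomes a \emph{module} from $q$ to $q'$, made of three stages in sequence.
\begin{enumerate}
\item \emph{Shift}: one edge of weight $\Gamma\one$.
\item \emph{Update}: the gadgets $\Probe(j,j,s_j+\Delta_j)$ for $j=1,\dots,6$.
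\item \emph{Compare}: the gadgets $\Probe(2i-1,2i,0)$ for $i=1,2,3$, followed by $\Probe(2i,2i-1,0)$ if the transition is $\mathsf{zero}_i$.
\end{enumerate}
Each module has its own copies of the probes. All weights are bounded by a constant that does not depend on $\mathcal{N}$. Every self-loop has a negative component, so $\Pone$ loses $\BS$ if he stays in one forever.

\head{Bounded window: a strategy for $\Ptwo$.}
We show that $\Pone$ cannot profit from cheating.

\begin{lemma}\label{lem:sound}
If $\mathcal{M}$ does not halt, then $\Ptwo$ has a strategy in $G_{\mathcal{N}}$ none of whose outcomes is in $\BS$.
\end{lemma}

\begin{proof}
The strategy proceeds in phases $r=1,2,\ldots$, each of which starts in $q_0$. If the current phase started at time $n_0$, the \emph{deficit} of $f_j$ at time $n$ is
\[
c_j=\max_{n_0\leq m\leq n}f_j(p_m)-f_j(p_n)\ \geq 0 .
\]
At a check of $f_j$, $\Ptwo$ continues if $c_j=0$. If $c_j>0$, he branches to $\Test(j)$, stays there for at least $r$ steps, and goes to $\Restart$. Phase $r+1$ starts on the return to $q_0$. Suppose for a contradiction that some outcome satisfies $\BS$.

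\smallskip\noindent\emph{There are finitely many phases.}
Suppose that $\Ptwo$ branches to $\Test(j)$ in phase $r$. Let $m$ be the last time in this phase at which $f_j$ attained its maximum so far. From time $m+1$ until the play leaves $\Test(j)$, the value of $f_j$ is smaller than $f_j(p_m)$, because $f_j(z_j)=0$. As $f_j$ is monotone, the window at $m$ is $r$-open. This cannot happen for all $r$.

So there is a last phase. Since $\Pone$ leaves every loop, this phase consists of infinitely many complete modules, and every check of a form $f_j$ in it has $c_j=0$. By Lemma~\ref{lem:compare}(a), the deficits are bounded during this phase. For $j\geq 1$, put $\tau_j=c_j/\gamma_j$.

\smallskip\noindent\emph{Effect of a probe.}
Consider $\Probe(a,b,n)$, entered at a point $H$. Let $d=d_{a,b}$, and let $\tau$ and $\tau'$ be the values at its entry and exit. Suppose that $\Pone$ takes the first loop $t$ times. The check of $f_a$ succeeds and $f_a(d)=\gamma_a$, so $t\geq\tau_a$. The trajectory then visits $H+(t+n)d$, and leaves the probe at a point $H'=H-gd$ with $g\in\ZZ$. The check of $f_0$ succeeds, so $x(H')\geq x(H)$, and~\eqref{eq:size} gives $g\geq0$. By~\eqref{eq:ray}, $f_j(H')\leq f_j(H)$ for all $j\geq1$. Since $f_b(d)=\gamma_b$, we conclude that
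\begin{equation}\label{eq:probe}
\tau'\geq\tau\qquad\text{and}\qquad\tau'_b\geq\tau_a+n .
\end{equation}

\noindent\emph{Effect of a module.}
Let $\tau$ be the value at the start of a module, $\tau^*$ the value after its update stage, and $\tau'$ the value at its end. By~\eqref{eq:shift}, the shift decreases $\tau_j$ by at most $s_j$. By~\eqref{eq:probe}, the $j$-th update probe increases $\tau_j$ by at least $s_j+\Delta_j$, and no probe decreases any register. Hence
\[
\tau'\ \geq\ \tau^*\ \geq\ \tau+\Delta .
\]
The entries of $\Delta$ sum to zero. So the sum $\tau_1+\dots+\tau_6$, taken at the starts of modules, is non-decreasing. It is bounded and lies in $\frac{1}{\Gamma}\ZZ$, so it is eventually constant.

From then on, every module satisfies $\tau'=\tau^*=\tau+\Delta$. In particular, the probes of the compare stage leave $\tau$ unchanged. By~\eqref{eq:probe}, this gives $\tau'_{2i}\geq\tau'_{2i-1}$ for all $i$, with equality for counter $i$ if the transition is $\mathsf{zero}_i$.

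Consider the numbers $v_i=\lfloor(\tau_{2i}-\tau_{2i-1})/2\rfloor$ at the ends of these modules. They are non-negative and bounded. They change exactly as the transitions prescribe, and $v_i=0$ whenever $\mathsf{zero}_i$ is taken. They therefore form an infinite bounded run of $\mathcal{N}$. By Lemma~\ref{lem:machine}(b), $\mathcal{M}$ halts, a contradiction.
\end{proof}

\head{Bounded window: a strategy for $\Pone$.}
For the converse, we first deal with the timing, which does not depend on the simulation. Let $R\geq1$ be an integer. A strategy of $\Pone$ is \emph{$R$-regular} if it obeys three rules.
\begin{itemize}
\item In a probe entered at $H$, it goes out to a point $H+td_{a,b}$ with $73t\leq R$, counting the edge of weight $n\cdot d_{a,b}$, and comes back exactly to $H$.
\item In $\Test(j)$ entered at $p$, it moves back and forth over the points $p+iz_j$ with $-R\leq i\leq R$. We call them the \emph{test points}.
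\item In $\Restart$, it takes each loop $R$ times.
\end{itemize}
We say that the strategy \emph{passes all checks} if, in all its outcomes, the current point at each check of a form $f_j$ maximizes $f_j$ among all points visited so far.

\begin{lemma}\label{lem:regular}
For each $R$ there is a size $\ell(R)$, independent of $\mathcal{N}$, such that every $R$-regular strategy has the following properties.
\begin{enumerate}
\item[(a)] At each exit from $\Restart$, the current point maximizes all of $f_0,\dots,f_6$ among the points visited so far.
\item[(b)] The strategy wins $\DFA(\ell(R))$.
\item[(c)] If the strategy passes all checks, it wins $\DF(\ell(R))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \emph{base} $H$ as follows. It is the origin at first, it increases by $\Gamma\one$ on each shift, and it is reset to the current point at each exit from $\Restart$. Thus probes start and end at the base. We show that outside $\Test$ and $\Restart$,
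\begin{equation}\label{eq:box}
\text{every point visited so far is dominated by } H+(0,R).
\end{equation}
This holds initially and is preserved by shifts. It is preserved in probes by~\eqref{eq:size}.

Suppose that $\Ptwo$ branches to $\Test(j)$ at a point $p$. Then
\begin{equation}\label{eq:entry}
x(H)-R\leq x(p)\leq x(H),\qquad y(H)\leq y(p)\leq y(H)+R,
\end{equation}
and $p=H$ if $j=0$. So all test points are within distance $7R$ of $H$ in each coordinate. If the play enters $\Restart$ at a point $p'$, the new base is $H'=p'+15R\one\geq H+8R\one$. It dominates every point visited up to and including $p'$. The turning point of $\Restart$ is $T=H'+(-16R,R)$. It satisfies $T\leq H'+(0,R)$, and $f_i(T)\leq f_i(H')$ for $0\leq i\leq6$. All points of $\Restart$ are convex combinations of $p'$, $T$ and $H'$. This proves (a) and restores~\eqref{eq:box}.

\smallskip\noindent\emph{Long stays in a test.}
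Any $8R$ consecutive steps in $\Test(j)$ visit all test points. Let $q$ be a point visited up to the entry $p$ of the test. We compare $q$ with the test points, using~\eqref{eq:box} and~\eqref{eq:entry}.

If $j=0$, the test point $H+(0,R)$ dominates $q$. Let $j\geq1$. Then $x(p+Rz_j)\geq x(H)\geq x(q)$ and $y(p-Rz_j)\geq y(H)+R\geq y(q)$. So each coordinate of $q$ is reached by some test point.

If the strategy passes all checks, we also have $f_j(q)\leq f_j(p)$. Let $i=x(q)-x(p)$, which is at most $R$. If $i\geq-R$, the test point $p+iz_j$ has the same first coordinate as $q$ and at least the same value of $f_j$, so it dominates $q$. If $i<-R$, the test point $p-Rz_j$ dominates $q$.

Hence $8R$ consecutive steps in a test close all earlier windows, including those opened in the same test. They do so in each dimension separately in case (b), and synchronously in case (c).

\smallskip\noindent\emph{All other cases.}
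From one visit of a control state of $\mathcal{N}$ to the next, the base increases by at least $\one$. By~\eqref{eq:box}, every point is therefore dominated by the current point at the $(R+1)$-th later visit of a control state. Between two such visits there is at most one stay in a test. The number of other steps is bounded by a function of $R$, as a module has at most ten probes. So within a number of steps that depends only on $R$, every position is followed either by $8R$ consecutive steps in a test or by $R+1$ visits of control states. In both cases its window closes.
\end{proof}

It remains to find a regular strategy that passes all checks. $\Pone$ pretends that the walls are already far away, and then simulates $\mathcal{N}$ exactly.

\begin{lemma}\label{lem:complete}
If $\mathcal{M}$ halts, then $\Pone$ wins $\DF(\ell)$ in $G_{\mathcal{N}}$ for some $\ell$.
\end{lemma}

\begin{proof}
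Fix an infinite run of $\mathcal{N}$ from $(q_0,0,0,0)$ whose counters $v_1,v_2,v_3$ never exceed some $V$. Let
\[
C=V+\max_js_j,\qquad B=122\,C,\qquad R=73(B+C).
\]
$\Pone$ follows this run, and starts it again after every $\Restart$. He keeps a vector $\tau\in\mathbb{N}^6$ in memory, equal to $(B,\dots,B)$ at each start of the run. On a shift, he subtracts $s_j$ from each $\tau_j$. In $\Probe(a,b,n)$, he takes the first loop $\tau_a$ times and the second loop $\tau_a+n$ times, and then adds $n$ to $\tau_a$. In $\Test$ and $\Restart$ he follows the rules of $R$-regular strategies.

A complete module adds $\Delta$ to $\tau$. So after each update stage we have $\tau_{2i}=B+v_i$ and $\tau_{2i-1}=B-v_i$, where $v$ is the counter vector after the simulated transition. Two facts follow. First, all entries of $\tau$ stay in $[B-C,B+C]$, so the strategy is $R$-regular. Second, every $\Probe(a,b,0)$ of a compare stage is entered with $\tau_a\leq\tau_b$.

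We claim that outside the gadgets, the base $H$ and every point $q$ visited so far satisfy
\begin{equation}\label{eq:inv}
f_0(q)\leq f_0(H)\qquad\text{and}\qquad f_j(q)\leq f_j(H)+\gamma_j\tau_j\quad(1\leq j\leq6).
\end{equation}
This holds initially, and it holds after $\Restart$ by Lemma~\ref{lem:regular}(a). A shift increases $f_0(H)$ and, by~\eqref{eq:shift}, leaves $f_j(H)+\gamma_j\tau_j$ unchanged. It thus preserves~\eqref{eq:inv}.

Consider $\Probe(a,b,n)$, with vector $\tau$ at its entry and $\tau'\geq\tau$ at its exit. The new points are of the form $H+td_{a,b}$ with $0\leq t\leq\tau'_a$. They satisfy the inequality for $f_0$ by~\eqref{eq:size}. For $j\in\{a,b\}$ we have $tf_j(d_{a,b})=t\gamma_j\leq\gamma_j\tau'_j$, because $\tau'_a\leq\tau'_b$. For any other $j\geq1$, \eqref{eq:ray} and $\gamma_j\leq61$ give
\[
t\,f_j(d_{a,b})\ \leq\ 123\,C\,(\gamma_j-1)\ \leq\ 121\,C\,\gamma_j\ \leq\ \gamma_j\tau'_j .
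\]
This proves the claim.

The check of $f_a$ takes place at $H+\tau_ad_{a,b}$, where $f_a$ equals $f_a(H)+\gamma_a\tau_a$. This is the maximum so far, by~\eqref{eq:inv} at the entry of the probe and because $f_a$ increases along the ray. The check of $f_0$ takes place at $H$, which maximizes $f_0$. The strategy thus passes all checks, and Lemma~\ref{lem:regular}(c) applies.
\end{proof}

\head{Bounded window: summary.}
We can now state the main result.

\begin{theorem}\label{thm:bounded}
In two-player games of any dimension $k\geq2$, the direct and the prefix-independent bounded synchronous window problems are $\Sigma^0_1$-complete, hence undecidable. There is a constant $\ell_0$ such that hardness already holds for two-dimension games with weights in $\{-1,0,1\}$ in which $\Pone$ wins $\DFA(\ell_0)$. Finite-memory strategies suffice for $\Pone$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:uniform}, $\Pone$ wins a bounded objective if and only if he wins the corresponding fixed objective for some $\ell$. With Lemma~\ref{lem:algo}, this gives membership in $\Sigma^0_1$ and finite memory.

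If $\mathcal{M}$ halts, then $\Pone$ wins both bounded objectives in $G_{\mathcal{N}}$ by Lemma~\ref{lem:complete}. If it does not, he loses both by Lemma~\ref{lem:sound}.

In either case, consider the strategy that chooses arbitrary transitions, never takes the first loop of a probe, and otherwise follows the rules of $R_0$-regular strategies, for $R_0=73(1+\max_js_j)$. It is $R_0$-regular, so it wins $\DFA(\ell(R_0))$ by Lemma~\ref{lem:regular}(b). Neither $\ell(R_0)$ nor the weight bound $W$ of $G_{\mathcal{N}}$ depends on $\mathcal{M}$. Lemma~\ref{lem:unit} now gives unit weights, with $\ell_0=2W\ell(R_0)$. Higher dimensions follow by padding with zeros.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:bounded} and Lemma~\ref{lem:algo}, no computable function of the number of states bounds the window size that $\Pone$ needs in two-dimension games with unit weights. In dimension one, a size polynomial in the number of states and in $W$ suffices~\cite{CDRR15}.
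\end{remark}

\begin{remark}
The opponent is essential for the undecidability of $\BS$. If $S_2=\emptyset$, then $\Pone$ wins $\BS$ if and only if some reachable non-empty closed walk has non-negative weight in all dimensions. Indeed, repeating such a walk closes each window on it within one period. Conversely, an infinite chain of successively closed windows passes twice through the same state. The existence of such a walk can be decided in polynomial time~\cite{KS88,VCD15}.
\end{remark}

\section{Discussion}

\head{Conclusion.}
The inductive property is what keeps asynchronous windows manageable, and our results show that nothing can replace it for synchronous ones. With two dimensions, the open synchronous windows already hold a large amount of information. When the window size is given, their ages store a tape of length proportional to that size, which costs one exponential. When the size is not given, their positions store counters, and decidability is lost. By Lemma~\ref{lem:compare}, the undecidable instances are confined to the boundary case in which $\Pone$ can ensure a non-negative mean-payoff but not a mean-payoff of $\varepsilon\one$ for any $\varepsilon>0$. This is the case in which some combination of the resources can at best be conserved.

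\head{Future work.}
Two restrictions are not covered by our bounds. First, our 2EXPTIME lower bound uses binary weights. We have not determined the complexity for unit weights and a window size in binary, which lies between EXPTIME and 2EXPTIME. Second, the undecidability proof uses weights in many directions, while the lower bounds for fixed windows use the single direction $(1,-1)$, apart from a losing sink. It would be interesting to know whether the bounded problem becomes decidable when all weights are collinear.

\end{document}
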